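# Convergence of Generalized Linear Programming Without Constraint Qualification Is Undecidable for Two or More Constraints

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Generalized linear programming, or Dantzig-Wolfe decomposition, approaches the Lagrangean dual of a problem through a sequence of linear programming master problems. The master values $d^K$ decrease to a limit $d^\infty$. This limit is the dual value $d$ whenever the shadow prices have a limit point [4, 11]. Gugenheim and Shapiro [7] asked what the limit is when no constraint qualification bounds the prices. For one constraint and no interior solution they found a complete test: from a feasible, non-optimal start, $d^\infty=d$ exactly when the dual optimum is attained. For several constraints they showed that the prices can diverge, but gave no test.

We ask whether such a test can exist. To make the question precise, we take $X$ compact and the data continuous and semialgebraic with rational coefficients. The method runs in exact arithmetic and chooses the optimal prices of least norm, as [7] does for one constraint. Then $d$ and every iterate can be computed exactly, and the test of [7] can be carried out by an algorithm. We determine the difficulty of deciding whether $d^\infty=d$ for every number $m$ of constraints.

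- For $m=1$ the question is decidable. This is essentially the result of [7].
- For $m=2$ it is Turing equivalent to the halting problem.
- For each $m\ge3$ it is $\Pi_2$-complete, so it remains undecidable even with an oracle for the halting problem.

For each $m\ge 2$, the lower bound holds for one fixed problem, and only the starting columns vary. That problem has a linear objective and linear constraints over a compact convex set in $R^{m+1}$. It has no duality gap, and its dual optimum is attained. In the runs we construct, every master problem has a componentwise least optimal price vector. The lower bounds therefore hold for any rule that selects this vector, such as least norm, least sum or lexicographic order.

Our approach is to study a run in which the master value does not move. On a parabola, such a run bisects an interval and so reads the binary digits of a number. We add finitely many curves of columns that allow it to write digits as well.

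The closest earlier results concern finite linear programs of growing dimension. Disser and Skutella [5] showed that the simplex method can implicitly solve any problem in NP. Adler, Papadimitriou and Rubinstein [1], for a special pivot rule, and Fearnley and Savani [6], for Dantzig's rule, showed that predicting its path is PSPACE-complete. Our construction gives undecidability for Dantzig's rule on a semi-infinite program with three rows. The idea of simulating machines by low-dimensional maps comes from [2, 8, 13], where the map can be designed freely. Here it must arise from a fixed algorithm applied to a convex problem. Our encoding of machines by integers is Conway's [3], which Kurtz and Simon [9] also used to prove a $\Pi_2$-completeness result. The non-computability studied in [10] is of another kind, since it comes from real inputs known only by approximation.

## 2. Review

We use the notation of [7]. The primal problem is

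$$v=\min\{f(x)\mid g(x)\le0,\ x\in X\},\tag{P}$$

where $X\subseteq R^n$ is compact and non-empty, and $f:X\to R$ and $g:X\to R^m$ are continuous. Put $L(u,x)=f(x)+ug(x)$ and $L(u)=\min_{x\in X}L(u,x)$. The dual problem is

$$d=\sup\{L(u)\mid u\ge0\}.\tag{D}$$

At iteration $K$ the method holds a finite set $S^K\subseteq X$ and solves the master problem

$$d^K=\max\{w\mid w\le L(u,x)\text{ for all }x\in S^K,\ u\ge0\}.\tag{1}$$

The *start* $S^1$ must make $d^1$ finite. Let $u^K$ be the optimal $u$ of least Euclidean norm, and let $x^K$ be the lexicographically least minimizer of $L(u^K,\cdot)$ over $X$. Set $S^{K+1}=S^K\cup\{x^K\}$. It is convenient to let the method run forever, even after it has solved (D). Always $d^K\downarrow d^\infty\ge d$.

**Theorem 1 (Dantzig [4], Magnanti, Shapiro and Wagner [11]):** If $\{u^K\}$ has a convergent subsequence, then $d^\infty=d$.

**Theorem 2 (Gugenheim and Shapiro [7]):** Suppose $m=1$, $g\ge0$ on $X$, and the start is a single point at which $g=0$. If (D) has an optimal solution, then $d^\infty=d$. Otherwise $d^K=d^1$ for all $K$.

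Let CONV($m$) be the following decision problem. The input consists of semialgebraic descriptions of $X,f,g$ with rational coefficients, and a start with real algebraic coordinates. The question is whether $d^\infty=d$. By Tarski's decision procedure for the real field [15], the standing assumptions can be checked, and $d$, $d^K$, $u^K$ and $x^K$ can be computed exactly.

A property is $\Pi_2$ if it has the form $\forall i\,\exists j$ followed by a decidable condition, and $\Sigma_2$ if its negation is $\Pi_2$. We use two standard facts [14]. A property that is both $\Sigma_2$ and $\Pi_2$ is decidable with an oracle for the halting problem. The set of programs that halt on every input is $\Pi_2$-complete under many-one reductions.

CONV($m$) is $\Pi_2$, because it asks whether for every $i\ge1$ there is a $K$ with $d^K<d+1/i$.

## 3. Upper Bounds for One and Two Constraints

We first note that failure requires a degenerate combination of the constraints.

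**Lemma 1:** If $d^\infty>d$, there is a non-zero $q\ge0$ such that $qg(x)\ge0$ for all $x\in X$.

Proof: By Theorem 1, $\|u^K\|\to\infty$. Along a subsequence, $u^K/\|u^K\|\to q$ and $x^K\to\bar x$. For $k<K$ we have $L(u^K,x^k)\ge d$. Hence $qg(x^k)\ge0$ for every $k$, and so $qg(\bar x)\ge0$. Finally, $L(u^K,x^K)\le L(u^K,x)$ gives $qg(\bar x)\le qg(x)$ for all $x\in X$. ||

Suppose now that such a $q$ exists, and let $X_0=\{x\in X\mid qg(x)=0\}$. For $u\ge0$, the function $L(u+\zeta q)$ is non-decreasing in $\zeta$. Call $u$ *good* if this function is eventually constant. We need three observations.

(i) If $L(u,\cdot)$ has a minimizer $x\in X_0$, then $u$ is good, because $L(u+\zeta q)\le L(u+\zeta q,x)=L(u)$.

(ii) If $u$ is good, then for all large $\zeta$ every minimizer $x$ of $L(u+\zeta q,\cdot)$ lies in $X_0$. Indeed, suppose the function is constant from $\zeta_0$ on. For $\zeta>\zeta_0$ we have $L(u+\zeta q)\ge L(u+\zeta_0q)+(\zeta-\zeta_0)qg(x)$, which forces $qg(x)=0$.

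(iii) Let $F_K(u)=\min\{L(u,x)\mid x\in S^K\cap X_0\}$. Then $d^K=\max_{u\ge0}F_K(u)$, and $u^K$ attains this maximum. Indeed, $S^K$ meets $X_0$ because (1) is bounded. Moreover, $\min_{x\in S^K}L(u+\zeta q,x)\le F_K(u)$, with equality for large $\zeta$.

Part (a) of the next theorem is the test of Theorem 2 for an arbitrary start.

**Theorem 3:** Suppose a vector $q$ as in Lemma 1 exists.

(a) If $m=1$, then $d^\infty=d$ if and only if $d^1=d$ or (D) has an optimal solution.

(b) If $m=2$, then $d^\infty=d$ if and only if either $d^K=d$ for some $K$, or there is a $K_0$ such that $d^{K_0}<d^1$ and $u^K$ is good for all $K\ge K_0$.

Proof: (a) Here a price is good exactly when (D) has an optimal solution. If $d^1>d^\infty=d$, then some $x^K$ lies in $X_0$ by (iii), and (i) applies. Conversely, suppose (D) has an optimal solution and $d^\infty>d$. Then $u^K\to\infty$, so some $x^K$ lies in $X_0$ by (ii). This gives $d^{K+1}\le f(x^K)=L(u^K)\le d$, a contradiction.

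(b) We may assume $d^K>d$ for all $K$. Choose a coordinate vector $q'$ not parallel to $q$, and write $u=\omega q'+\zeta q$. As $u$ ranges over $u\ge0$, the number $\omega$ ranges over a line or a closed half-line. Both $F_K(u)$ and the goodness of $u$ depend only on $\omega$.

If $d^K<d^1$, then $\omega^K$ is the only maximizer of $F_K$. Otherwise some affine piece of $F_K$ is identically $d^K$, so some $x\in S^K$ has $g(x)=0$ and $f(x)=d^K$. If $x\in S^1$, this gives $d^1\le d^K$. If $x=x^k$, it gives $d^K=L(u^k)\le d$. Both are impossible.

Suppose $d^\infty=d$. Choose $K_0$ with $d^{K_0}<d^1$, and let $K\ge K_0$. The master value must decrease again, so by (iii) there is a first $K'\ge K$ with $x^{K'}\in X_0$. Then $F_{K'}=F_K$ and hence $\omega^{K'}=\omega^K$. By (i), $u^K$ is good.

Conversely, suppose $K_0$ has the stated properties and $d^\infty>d$. If only finitely many $x^K$ were in $X_0$, then $\omega^K$ would be eventually constant. Theorem 1 would give $\zeta^K\to\infty$, contradicting (ii). Hence infinitely many $x^K$ lie in $X_0$.

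The $\omega^K$ are bounded, because for $K\ge K_0$ they lie in the level set $\{F_{K_0}\ge d\}$ of a concave function with a unique maximizer. Take a subsequence on which $x^K\in X_0$ and $\omega^K$ converges. For successive terms $K<K'$ of this subsequence,

$$d^{K'}\le L(u^{K'},x^K)=L(u^K)+(\omega^{K'}-\omega^K)\,q'g(x^K)\le d+o(1).$$

This contradicts $d^\infty>d$. ||

**Corollary 1:** CONV(1) is decidable, and CONV(2) is decidable with an oracle for the halting problem.

Proof: By [15] we can decide whether $q$ exists, and compute one if it does. If none exists, then $d^\infty=d$. Otherwise the condition in (a) is decidable. So is goodness, which makes the condition in (b) $\Sigma_2$. Thus CONV(2) is both $\Sigma_2$ and $\Pi_2$. ||

## 4. A Programmable Example

In this section $m=2$, and we identify a point with its *column* $(f,g_1,g_2)\in R^3$. We construct a set $Y$ of columns on which the master value stays at $1$ while the prices carry out a computation.

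### The computation

**Lemma 2 (after Conway [3]):** There are an integer $p\ge2$ and rationals $A_0,\dots,A_{p-1}>2$, with each $pA_i$ an integer, such that

$$C(N)=A_{N\bmod p}\,N$$

maps positive integers to positive integers and has the following property. Given a program $e$ and a bound $N_*$, one can compute an integer $N_e\ge N_*$ whose orbit $N_e,C(N_e),C^2(N_e),\dots$

(a) contains a multiple of $p$ if and only if $e$ halts on input $0$;

(b) contains infinitely many multiples of $p$ if and only if $e$ halts on every input.

Proof: Take a counter machine [12] that, given $e$ in its first counter, simulates $e$ on the inputs $0,1,2,\dots$ in turn. After each simulation that halts, it executes a distinguished instruction that merely passes control onward. The machine itself never halts.

Assign distinct primes to the counters and instructions, and let $p$ be their product. Encode a configuration as the prime of the current instruction, times each counter prime raised to the contents of its counter, times any power of $2p+1$. No such number is divisible by $p$, since there are at least two instructions.

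One step multiplies the code $N$ by a rational that depends only on $\gcd(N,p)$ and whose denominator divides $\gcd(N,p)$. Split the distinguished instruction, which has prime $\pi$ and successor $\pi'$, into two steps with multipliers $p/\pi$ and $\pi'/p$. The second of these is the multiplier for residue $0$. Give unused residues the multiplier $1$. Finally, multiply every multiplier by $2p+1$, and pad the initial code with a power of $2p+1$. ||

### Bisection

Use the price coordinates $s=u_1-u_2$ and $z=u_1+u_2$. A column is determined by its *violation*, the affine function

$$1-f-ug=c+\alpha s-\beta z,\qquad\text{where } f=1-c,\quad g=(\beta-\alpha,\ \beta+\alpha).$$

The Lagrangean calculation selects a column of greatest violation. Call a column *right* if $\alpha>\beta>0$ and *left* if $-\alpha>\beta>0$. In either case its *slope* is $\beta/|\alpha|$. The column $o=(1,0,0)$ has violation $0$ everywhere.

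**Lemma 3:** Suppose a master problem contains $o$, and all its columns have violation at most $0$ at some $\bar u\ge0$, with equality for a left column and a right column. Then its value is $1$, and $\bar u$ is its componentwise least optimal price vector.

Proof: The value is clearly $1$. If $u$ is optimal, then $\delta=u-\bar u$ satisfies $\delta g\ge0$ for the two tight columns. The left column has $g_2<0<g_1+g_2$. If $\delta_1<0$ and $\delta_1\le\delta_2$, it gives

$$\delta g=\delta_1(g_1+g_2)+(\delta_2-\delta_1)g_2<0,$$

which is impossible. The right column similarly excludes $\delta_2<0$, $\delta_2\le\delta_1$. ||

For $|r|\le1$, let $B_r$ be the column with violation

$$B_r(s,z)=1+2rs-r^2z.$$

It is right for $r>0$ and left for $r<0$, with slope $|r|/2$.

Write $I(\ell,y)=[-y\ell,(1-y)\ell]$ for the interval of *length* $\ell\le1$ and *position* $y\in(0,1)$. To such an interval $I=[a,b]$ we attach the price vector $u(I)>0$ given by

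$$z=-\frac1{ab},\qquad s=\frac{a+b}{2}\,z.$$

Then

$$B_r(u(I))=z\,(r-a)(b-r).\tag{2}$$

Thus $B_a$ and $B_b$ vanish at $u(I)$. The most violated $B_r$ is the one at the midpoint of $I$, and its violation is

$$\phi(y)=\frac1{4y(1-y)}=1+\frac{s^2}{z}.$$

For $y\ne1/2$, *bisection* replaces $I$ by the half that contains $0$, namely $I(\ell/2,\ 2y\bmod1)$.

### The schedule

We next prescribe the sequence of intervals that the method is to follow. For $0\le i<p$, consider the binary word

$$W_i=(010101)^{i+1}\,011011\,(010101)^{p-i}$$

of length $h=6(p+2)$. Let $\eta_T\in(0,1)$ be the number whose binary digits are those of the periodic word $W_0W_1\cdots W_{p-1}W_0\cdots$ with the first $T$ digits deleted. These numbers are rational. Neither $00$ nor $111$ occurs in the word, so $\eta_T\in[\frac13,\frac37]\cup[\frac23,\frac67]$.

Put $y_i=\eta_{hi}-\frac1{24}$. The words $W_i$ decrease lexicographically and all begin with $0101010$, so $\frac13<\eta_{hi}\le\frac{21}{64}+\frac1{64}\cdot\frac37$. Hence

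$$\tfrac7{24}<y_{p-1}<\dots<y_1<y_0<0.294.\tag{3}$$

For a positive integer $N$ and $0\le T\le hN$, define

$$J(T,N)=I\big(2^{-T},\ \eta_T-\tfrac1{24}2^{T-hN}\big).$$

If $T<hN$, its position lies in

$$[\tfrac5{16},\tfrac37]\cup[\tfrac{31}{48},\tfrac67],\tag{4}$$

and bisection takes $J(T,N)$ to $J(T+1,N)$. At time $T=hN$ the position is $y_i$, where $i=N\bmod p$. Thus $N$ is stored as a small perturbation which grows until it reveals the residue of $N$.

At that moment we must store $C(N)$. For small $t>0$, put $\ell=t^p$ and $k=24/(8+t^{pA_i-p})$, so that $k\uparrow3$ as $t\downarrow0$. Define

$$\begin{aligned}
E_i^0(t)&=I(\ell,\ y_i), & E_i^1(t)&=I(2\ell/k,\ ky_i/2),\\
E_i^2(t)&=I(\ell/k,\ ky_i), & E_i^3(t)&=I(\ell/4,\ 1-4/k+4y_i),\\
E_i^4(t)&=I(\ell/8,\ 1-8/k+8y_i).
\end{aligned}$$

As $t\to0$, the positions of $E_i^1$, $E_i^2$ and $E_i^3$ tend respectively to

$$\tfrac32y_i\in(\tfrac7{16},\tfrac12),\qquad 3y_i\in(\tfrac78,\tfrac9{10}),\qquad 4y_i-\tfrac13\in(\tfrac56,\tfrac67).\tag{5}$$

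The steps $E_i^1\to E_i^2$ and $E_i^3\to E_i^4$ are bisections. The step $E_i^0\to E_i^1$ moves only the right endpoint, and we call it a *right detour*. The step $E_i^2\to E_i^3$ moves only the left endpoint, and we call it a *left detour*.

Take $i=N\bmod p$ and $t=2^{-hN/p}$. Then $E_i^0(t)=J(hN,N)$. Since $W_i$ begins with $010$, we also have

$$1-\frac8k+8y_i=8\eta_{hN}-2-\frac13\ell^{A_i-1}=\eta_{hN+3}-\frac1{24}2^{hN+3-hC(N)}.$$

Therefore $E_i^4(t)=J(hN+3,C(N))$.

The *schedule of $N$* is the resulting infinite sequence $I^1,I^2,\dots$. It begins with $I^1=J(hN-1,N)$ and passes through $E_i^0,\dots,E_i^4$. It then proceeds by bisection to $J(hC(N),C(N))$, and continues in the same way along the orbit of $N$. By (4) and (5), if $N$ is large, every interval that is bisected has position in $[\frac5{16},\frac67]$.

### Columns that force the detours

Index the $2p$ detours by $j$. Let $u_j(t)$ and $\tilde u_j(t)$ be the price vectors attached to the intervals before and after detour $j$.

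Two limits as $t\to0$ describe the shape of a detour. Let $\theta_j$ be the limiting distance from $0$ to the fixed endpoint, divided by the old length. Let $\lambda_j$ be the limiting ratio of the new length to the old. Then

$$(\theta_j,\lambda_j)=(y_i,\tfrac23)\ \text{ for right detours},\qquad (\theta_j,\lambda_j)=(1-3y_i,\tfrac34)\ \text{ for left detours}.$$

By (2), the violations at $u_j(t)$ and $\tilde u_j(t)$ of the column $B_r$ at the old midpoint tend to

$$\phi_j=\frac1{4\theta_j(1-\theta_j)}\qquad\text{and}\qquad\nu_j=\frac{2\lambda_j-1}{4\theta_j(\lambda_j-\theta_j)}.$$

We have $0<\nu_j<\phi_j$, the second inequality being equivalent to $(1-\lambda_j)(1-2\theta_j)>0$. By (3), $\theta_j<\lambda_j/2$. Hence, among the detours of one side, both $\phi_j$ and $\nu_j$ strictly decrease as $\theta_j$ increases.

We choose weights $\kappa_j$ one side at a time. Number the detours of that side so that $\phi_1<\dots<\phi_p$ and $\nu_1<\dots<\nu_p$. Put $\phi_0=\phi(\frac5{16})$ for the right side and $\phi_0=\phi(\frac67)$ for the left, so that $\phi_0<\phi_1$. Put $\nu_0=0$ and $\kappa_0=1$, and write

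$$H_j(\psi)=\kappa_j(\psi-\nu_j).$$

For $j=1,\dots,p$, choose a rational $\psi_j$ with $\max\{\phi_{j-1},\nu_j\}<\psi_j<\phi_j$, and define $\kappa_j$ by $H_j(\psi_j)=H_{j-1}(\psi_j)$. Then $\kappa_j>\kappa_{j-1}$, so $H_j(\psi)-H_{j-1}(\psi)$ has the sign of $\psi-\psi_j$. Consequently, among $H_0,\dots,H_p$,

$$H_0(\psi)=\psi\text{ is strictly largest on }[1,\phi_0],\quad\text{and }H_j\text{ is strictly largest at }\phi_j.\tag{6}$$

Now define a column $G_{j,t}$, with violation

$$G_{j,t}(s,z)=c_j(t)+\alpha_j(t)\,t^ps-\beta_j(t)\,t^{2p}z,$$

by the three linear conditions

$$G_{j,t}(u_j(t))=H_j(\phi_j),\qquad G_{j,t}(\tilde u_j(t))=0,\qquad \nabla G_{j,t}\cdot t\,u_j'(t)=0.\tag{7}$$

We check that this system can be solved near $t=0$. The endpoints of the two intervals are $t^p$ times rational functions that are regular and non-zero at $0$. In the coordinates $(s,z)$ we can therefore write

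$$u_j(t)=\big(t^{-p}\hat s_j(t),\ t^{-2p}\hat z_j(t)\big)$$

with $\hat s_j,\hat z_j$ regular at $0$, and likewise for $\tilde u_j$. So the coefficients of (7) are rational functions over the rationals, regular at $0$.

Let $\mu_j=\hat s_j(0)/\hat z_j(0)$. This is the limit of the old midpoint divided by $t^p$, and it is positive for right detours and negative for left ones. At $t=0$, the third equation reads $\alpha_j\hat s_j=2\beta_j\hat z_j$. It says that $(\alpha_j,\beta_j)$ is proportional to $(2\mu_j,\mu_j^2)$. Since $\phi_j\ne\nu_j$, the first two equations then determine the unique solution

$$(c_j,\alpha_j,\beta_j)(0)=\kappa_j\,(1-\nu_j,\ 2\mu_j,\ \mu_j^2).\tag{8}$$

The system is thus non-singular at $0$, and $c_j,\alpha_j,\beta_j$ are rational functions regular there.

By (6), $c_j(0)=H_j(1)<1$. Fix a rational $\bar t>0$ so small that, on $[0,\bar t]$, all these functions are regular and satisfy $c_j<1$, $\beta_j>0$ and $|\alpha_j|>t^p\beta_j$. For $0<t\le\bar t$, the column $G_{j,t}$ is then right or left according to the side of its detour. Define

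$$Y=\{o\}\ \cup\ \{B_r: |r|\le1\}\ \cup\ \bigcup_j\{G_{j,t}:0\le t\le\bar t\}.$$

This is a compact semialgebraic set defined over the rationals, and $f\ge0$ on it.

**Lemma 4:** (a) For every sufficiently short interval $I$ with position in $[\frac5{16},\frac67]$, the unique most violated column of $Y$ at $u(I)$ is $B_r$, where $r$ is the midpoint of $I$.

(b) For all sufficiently small $\tau>0$, the unique most violated column of $Y$ at $u_j(\tau)$ is $G_{j,\tau}$.

Proof: Consider a point $(s,z)=(\tau^{-p}\hat s,\ \tau^{-2p}\hat z)$, with $(\hat s,\hat z)$ in a fixed compact subset of $\{\hat z>0\}$. For $t=\tau\xi\le\bar t$, the violation of $G_{j,t}$ there is

$$c_j(\tau\xi)+\alpha_j(\tau\xi)\,\xi^p\hat s-\beta_j(\tau\xi)\,\xi^{2p}\hat z.\tag{9}$$

On $[0,\bar t]$, the functions $c_j$ and $\alpha_j$ are bounded and $\beta_j$ is bounded away from $0$. Hence there is a constant $\Xi$, independent of $\tau$ and of the point, such that (9) is less than its value at $\xi=0$ whenever $\xi\ge\Xi$. As $\tau\to0$, the function (9) converges on $[0,\Xi]$, together with two derivatives and uniformly in $(\hat s,\hat z)$, to

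$$\kappa_j\big(1-\nu_j+2\mu_j\xi^p\hat s-\mu_j^2\xi^{2p}\hat z\big).\tag{10}$$

It follows that, uniformly,

$$\max_tG_{j,t}(s,z)\ \longrightarrow\ \begin{cases}H_j(1+\hat s^2/\hat z)&\text{if }\mu_j\hat s\ge0,\\ H_j(1)<1&\text{if }\mu_j\hat s\le0.\end{cases}\tag{11}$$

For (a), let $\tau^p$ be the length of $I$ and $y$ its position. The best $B_r$ has violation $1+\hat s^2/\hat z=\phi(y)\ge1$. If $\mu_j\hat s\ge0$, then $\phi(y)$ lies in the interval $[1,\phi_0]$ belonging to the side of $j$. By (6), every limit in (11) is therefore less than $\phi(y)$. The margin is uniform by compactness.

For (b), take $(\hat s,\hat z)=(\hat s_j(\tau),\hat z_j(\tau))$. The column $G_{j,\tau}$ has violation $H_j(\phi_j)>\phi_j>1$. By (6) and (11), for small $\tau$ this exceeds the violations of $o$, of every $B_r$, and of all columns of other detours.

It remains to compare $G_{j,\tau}$ with the columns of its own detour. For these, the limit (10) is

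$$\kappa_j\big(1-\nu_j+(\phi_j-1)(2\xi^p-\xi^{2p})\big).$$

Its only maximizer is $\xi=1$, and its second derivative there is negative. So for small $\tau$, all maximizers of (9) lie in a fixed neighborhood of $1$ on which (9) is strictly concave. Differentiating the first equation of (7) and using the third shows that $\xi=1$ is a critical point of (9). It is therefore the unique maximizer. ||

### The run

Let $S(N)=\{o,B_a,B_b\}$, where $[a,b]=J(hN-1,N)$. These three columns have rational coordinates computable from $N$. Define the rationals

$$\gamma_0=\phi(\tfrac32y_0),\qquad\gamma_1=\phi(\tfrac32y_1),\qquad\bar\gamma=\tfrac12(\gamma_0+\gamma_1).$$

By (3), $1<\gamma_0<\bar\gamma<\gamma_1$. Call $K$ a *signal* if the term $I^K$ of the schedule is one of the intervals $E_0^1(t)$. There is exactly one signal for each multiple of $p$ in the orbit of $N$.

**Theorem 4:** There is an $N_*$ such that for every $N\ge N_*$, the run on $X=Y$ from the start $S(N)$ has the following properties.

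(a) For all $K$, we have $d^K=1$, the vector $u^K=u(I^K)$ is the componentwise least optimal price vector, and the Lagrangean minimizer is unique.

(b) Let $\Gamma_K=1-L(u^K)$ be the greatest violation. Then $\gamma_0<\Gamma_K<\bar\gamma$ if $K$ is a signal, and $\Gamma_K\ge\gamma_1$ otherwise. If there are infinitely many signals, then $\Gamma_K\to\gamma_0$ along them.

Proof: All lengths and parameters $t$ in the schedule tend to $0$ uniformly as $N\to\infty$. So Lemma 4 applies throughout if $N_*$ is large.

For (a), we prove two assertions by induction on $K$.

- Every column of $S^K$ has violation at most $0$ at $u(I^K)$.
- The newest left and right columns vanish there and have the least slopes on their sides.

They hold for $K=1$. Given them, Lemma 3 yields $d^K=1$ and $u^K=u(I^K)$, and Lemma 4 identifies the new column. It lies on the side of the endpoint that moves, and it vanishes at $u(I^{K+1})$ by (2) or (7).

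Each detour is followed by a bisection that moves the same endpoint. Hence the newest column on the side that does not move is always the $B_r$ at the fixed endpoint. This column vanishes at both $u(I^K)$ and $u(I^{K+1})$.

Slopes strictly decrease on each side. This is clear when one $B_r$ follows another. At a detour from an interval of length $\ell$, the preceding column, the detour column and the following column on that side have slopes $\ell/2$ times

$$1-\theta_j+o(1),\qquad\tfrac12-\theta_j+o(1),\qquad\tfrac12\lambda_j-\theta_j+o(1),$$

where the middle value comes from (8). These decrease if $N_*$ is large.

It remains to check the older columns. Suppose the new column is right, the other case being symmetric. Let $\rho$ be the slope of the newest left column. The price change then satisfies $\Delta s=-\rho\,\Delta z$. The violation of a right column changes by $-(\alpha\rho+\beta)\Delta z$. The violation of the new column falls from a positive value to $0$, so $\Delta z>0$, and all right violations fall. The violation of a left column of slope $\rho'\ge\rho$ changes by $|\alpha|(\rho-\rho')\Delta z\le0$. This completes the induction.

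For (b), at a signal we have $\Gamma_K=\phi(ky_0/2)$, which decreases to $\gamma_0$ as $t\downarrow0$. At any other iteration, (3), (4), (5) and $k<3$ show that the position $y$ is at most $\frac32y_1$ or at least $\frac{31}{48}>1-\frac32y_1$. Hence $\Gamma_K\ge\phi(y)\ge\gamma_1$. ||

## 5. Solution of the Two Constraint Case

We add one optimal column, placed so that the Lagrangean calculation selects it only at a signal. Let

$$x^*=(1-\bar\gamma,0,0),\qquad X_2=\operatorname{conv}(Y\cup\{x^*\}),$$

and let $f,g_1,g_2$ be the coordinate functions. The set $X_2$ is compact and convex, and it is semialgebraic by Carathéodory's theorem. The point $x^*$ is feasible and minimizes $f$ over all of $X_2$. Hence $v=d=L(0)=1-\bar\gamma<0$.

**Theorem 5:** For this fixed problem, the run from $S(N_e)$ reaches $d^K=d$ in finitely many iterations if program $e$ halts on input $0$. Otherwise $d^K=1>d+1$ for all $K$. Consequently CONV(2) is Turing equivalent to the halting problem.

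Proof: A linear function with a unique minimizer on a compact set has the same unique minimizer on its convex hull. The column $x^*$ has constant violation $\bar\gamma$. By Theorem 4, the run agrees with the run on $Y$ until the first signal, and at that signal it generates $x^*$. From then on $d^K=d$, with least optimal price vector $0$. If there is no signal, the two runs agree forever. Now apply Lemma 2(a) and Corollary 1. ||

In particular, no algorithm can compute $d^\infty$ from the start to within $1/2$, even for this one problem. Nor is there a computable bound on the number of iterations needed by those runs that do reach $d$.

The runs in Theorem 2 start from a single feasible point. We can match this by putting the input into the objective.

**Corollary 2:** Fix $X_2$, $g$ and the start $\{o\}$. Given a linear objective with rational coefficients, it is undecidable whether $d^\infty=d$. This remains so for objectives for which $v=d$ and (D) has an optimal solution.

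Proof: Let $[a,b]=J(hN-1,N)$ with $N$ large. Every $W_i$ ends in $01$, so $I^0=J(hN-2,N)$ equals $[a,2b-a]$. Let $z^0$ be the $z$-coordinate of $u(I^0)$. Define the rational vector $\bar u>0$ by

$$\bar z=z^0\,\frac{1-b}{1-a},\qquad\bar s=a\bar z.$$

Then $\bar u$ and $u(I^0)$ have the same component $u_2$. Replace $f$ by $f+\bar ug$. In the old price coordinates, this restricts the prices to $u\ge\bar u$ and measures their norm from $\bar u$. The values $v=d=1-\bar\gamma$ are unchanged, and the dual optimum is attained at any $u\ge\bar u$ with $s=0$.

The first price vector is $\bar u$. It equals $u(I)$, where the endpoints of $I$ are the roots of $r\mapsto B_r(\bar u)$. This interval has midpoint $a<0$, and its length tends to $0$ as $N\to\infty$. Its position $y>\frac12$ satisfies

$$\phi(y)=1+a^2\bar z\le1+\frac{|a|}{2b-a}<2<\phi(\tfrac67).$$

Also, the position of $I^0$ is $y^0=(1+y_i)/4>\frac5{16}$, so

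$$\phi(y)=1+\frac{y^0}{1-y^0}\cdot\frac{1-b}{1-a}>\frac43>\phi(\tfrac7{16})>\bar\gamma$$

for large $N$. By Lemma 4(a), the first column generated is $B_a$.

Since $B_a$ is a left column, the least $u\ge\bar u$ that satisfies it is found by raising $u_1$ alone. This vector is $u(I^0)$. By (4) and Lemma 4(a), the next column is $B_b$, and the master now holds $S(N)$.

The move from $u(I^0)$ to $u(I^1)$ follows the line $B_a=0$ with $z$ increasing, so it raises both prices. Later prices in Theorem 4 are least elements of shrinking sets, so they too are at least $\bar u$. The restriction $u\ge\bar u$ therefore does not affect them, and the proof of Theorem 5 applies. ||

The same runs arise if the prices are left to the simplex method. Consider the linear programming dual of (1), which has three rows: it minimizes the cost of a convex combination of columns subject to $g\le0$. Allowing all columns of $X_2$ gives a semi-infinite program.

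**Corollary 3:** Apply the primal simplex method to this fixed semi-infinite program, starting from the basis $S(N_e)$ and always entering the column of most negative reduced cost. It reaches the optimal value if and only if $e$ halts on input $0$. Until it does, the entering and leaving columns are unique.

Proof: Consider the basis consisting of $o$ and the newest left and right columns. Its basic solution puts weight $1$ on $o$, and its prices are $u(I^K)>0$, so no slack variable enters. The entering column is the one generated in Theorem 5.

Suppose it is a right column of slope $\rho$. Let $\rho_R>\rho$ and $\rho_L$ be the slopes of the two basic columns. Up to positive scaling, their vectors $(\alpha,\beta)$ satisfy

$$(1,\rho)=\frac{\rho+\rho_L}{\rho_R+\rho_L}\,(1,\rho_R)+\frac{\rho-\rho_R}{\rho_R+\rho_L}\,(-1,\rho_L).$$

The first coefficient is positive and the second is negative. So the old right column is the only one with ratio $0$ in the ratio test, and it leaves. The left case is symmetric. If $x^*$ enters, it replaces $o$ and the value becomes $d$. ||

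## 6. The General Case

In Section 5 the first signal ends the computation. A third constraint allows the master value to decrease while the computation continues. The idea is to move the old objective into that constraint, so that a decrease in the master value only rescales the prices.

*Lift* each column $(f,g_1,g_2)\in Y$ to $(0,g_1,g_2,f)\in R^4$. Add the columns

$$Q(\tau)=(\tau^2,\ 0,\ 0,\ 1-\gamma_0-2\tau),\qquad0\le\tau\le1.$$

Let $X_3$ be the convex hull of all these points. Its first coordinate is the objective, and the other three are the constraints. The objective is non-negative on $X_3$, and $Q(0)$ is feasible. Hence $v=d=L(0)=0$.

**Theorem 6:** For this fixed problem, start from $Q(1)$ and the lift of $S(N_e)$. Then $d^\infty=d$ if and only if program $e$ halts on every input. Consequently CONV($m$) is $\Pi_2$-complete for every $m\ge3$, even with the problem fixed and only the start varying.

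Proof: Let $S^K$, $I^K$ and $\Gamma_K$ refer to the run of Theorem 4. We show by induction that the new master always consists of the lift of some $S^K$ and finitely many columns $Q(\tau)$ with $\tau>0$. For such a master, let $\Delta$ be the least of the numbers

$$\frac{\tau^2}{\gamma_0+2\tau}$$

over the columns $Q(\tau)$ present. Then $0<\Delta<\frac12$.

The lift of $o$ imposes $w\le u_3$, and $Q(\tau)$ imposes $w\le\tau^2-(\gamma_0-1+2\tau)u_3$. Together these give $w\le\Delta$, and they allow $w=\Delta$ exactly when $u_3=\Delta$. With $w=u_3=\Delta$, the lifted columns say precisely that $(u_1,u_2)/\Delta$ is optimal for the old master on $S^K$. So the master value is $\Delta$, and the componentwise least optimal price vector is

$$u=\Delta\cdot(u(I^K),1).$$

At these prices, the greatest value of $\Delta-L(u,x)$ over the lifted columns is $\Delta\Gamma_K$. It is attained only at the lift of the next column of the old run. For $Q(\tau)$ the corresponding quantity is $\gamma_0\Delta+2\tau\Delta-\tau^2$. Its greatest value is $\Delta(\gamma_0+\Delta)$, attained only at $\tau=\Delta$. If the two maxima tie, the Lagrangean minimizers form a segment, and the lexicographic rule selects one of its ends.

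Each iteration is therefore of one of two kinds, which completes the induction.

(a) $\Delta\le\Gamma_K-\gamma_0$, the old run advances from $K$ to $K+1$, and $\Delta$ is unchanged.

(b) $\Delta\ge\Gamma_K-\gamma_0$, the column $Q(\Delta)$ is added, and $K$ is unchanged. The master value becomes $\Delta^2/(\gamma_0+2\Delta)$, which lies in $(0,\Delta/2)$.

Since $\Gamma_K>\gamma_0$, only finitely many iterations of kind (b) occur for each $K$. Thus the old run advances forever.

If there are infinitely many signals, then (a) and Theorem 4(b) give $d^\infty\le\inf_K(\Gamma_K-\gamma_0)=0$. If there are only finitely many, this infimum is positive. Then (b) occurs only finitely often, and $d^\infty>0$. Lemma 2(b) now proves the first assertion.

This reduces the set of programs that halt on every input to CONV(3). For $m>3$, append constraint coordinates equal to $-1$ on all of $X_3$. Their optimal prices are always $0$, so the run is unchanged. Membership in $\Pi_2$ was noted in Section 2. ||

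The test of Theorem 2 is a first-order statement over the reals about the data, and every such statement is decidable [15]. Theorems 5 and 6 show that for two or more constraints no test of this kind characterizes convergence with least-norm prices, even if the test may also refer to the start.
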